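# The price of the determinant test in minimizing a function without derivatives

Claude

*Autonomous unpublished manuscript*

Zangwill made Powell's conjugate direction method convergent by rejecting any new direction which would take the determinant of the directions below a threshold $\epsilon$. This paper determines what that test costs and how far it can be relaxed, all line searches being exact. For smooth strongly convex functions with large condition number $\kappa$, in any fixed dimension $n\ge7$, the worst-case number of iterations per digit is of exact order $\kappa/\epsilon^2$. A quadratic attains this order. Next the threshold is allowed to decrease through values $\epsilon_k<1$. Convergence is then assured for all strictly convex functions with a minimum and a Lipschitz gradient if and only if $\sum\epsilon_k^2=\infty$ (for $n\ge4$). If the gradient is merely continuous, the condition is $\inf\epsilon_k>0$ (for $n\ge11$). Lastly, Zangwill's other procedure is shown to have exact order $\kappa$ in each fixed dimension $n\ge2$.

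## 1. Introduction

Zangwill (1967) showed that the first procedure of Powell (1964) can fail because its directions become linearly dependent, and he offered two remedies. His *simplified procedure* keeps the determinant of the directions above a fixed $\epsilon$. His *new procedure* inserts a coordinate search in each iteration. He proved both convergent for strictly convex continuously differentiable functions, and remarked that no results were available for comparing their rates. His theory also leaves open how $\epsilon$ should be chosen.

Later work supplies sufficient conditions and upper bounds. Ortega and Rheinboldt (1970) and Bazaraa, Shetty and Goode (1980) prove convergence for general methods with uniformly independent directions, and Toint and Callier (1977) relate such independence to the rate of convergence. The square of a determinant appears in the bound of Meany (1969) for a product of projections. Examples of failure have been given by Powell (1973) for coordinate searches on non-convex functions, by Thompson (1977) for conjugate descent on irregular functions, and by Liu et al. (2026) for the DFP method on strongly convex functions.

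To our knowledge it has not been settled whether Zangwill's test is stronger than necessary, or whether a small threshold really does harm. Nearly dependent directions are easily seen to be slow if they are imposed from outside. The simplified procedure, however, starts with orthonormal directions and generates all the others itself. It also searches along the total displacement of each iteration, and may increase the determinant by adopting that direction. A lower bound must make the procedure spoil its own directions and never repair them.

Section 2 records an upper bound, obtained by a standard argument. The contribution of this paper is the examples which follow it. In Section 3 a quadratic in seven variables is shown to attain the bound, up to a constant, for every $\epsilon$. Section 4 finds exactly which decreasing thresholds preserve convergence. Section 5 gives the order of the new procedure. Thus for fixed $n\ge7$ and large $\kappa$, the worst case of the simplified procedure is slower than that of the new procedure by a factor of order $\epsilon^{-2}$.

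The dimensions of the examples are not claimed to be least, and the dependence of the constants on $n$ is not determined. Zangwill's notation is kept where convenient.

## 2. The simplified procedure and its guaranteed rate

Let $\|\cdot\|$ be the Euclidean norm on $E^n$, and let $c_1,\ldots,c_n$ be the coordinate directions. Write $f\in F_\kappa$ if $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $L/\mu\le\kappa$. The optimal point is $p^*$, and $\Delta_k$ is the value of $f-f(p^*)$ at the start of iteration $k$.

**The simplified procedure**

A point $p_0^1$ and thresholds $1\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$ are given. Initially $\xi_r=c_r$ and $\delta^1=1$.

*Iteration k*

(i) For $r=1,\ldots,n$ let $p_r^k=p_{r-1}^k+\lambda_r\xi_r$ minimize $f$ along $\xi_r$.

(ii) Put $\alpha=\|p_n^k-p_0^k\|$, and stop if $\alpha=0$. Otherwise obtain $p_0^{k+1}$ by minimizing from $p_n^k$ along $\xi_{n+1}=(p_n^k-p_0^k)/\alpha$.

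(iii) Let $|\lambda_s|$ be the largest of $|\lambda_1|,\ldots,|\lambda_n|$. If $|\lambda_s|\delta^k/\alpha\ge\epsilon_k$, replace $\xi_s$ by $\xi_{n+1}$ and put $\delta^{k+1}=|\lambda_s|\delta^k/\alpha$. Otherwise keep the directions and put $\delta^{k+1}=\delta^k$.

Zangwill takes $\epsilon_k=\epsilon$. As in his Theorem 3, $\delta^k$ is the modulus of the determinant of the directions. Clearly $\delta^k\ge\epsilon_k$.

His step (iii) is printed with $\lambda_r$ in place of $|\lambda_r|$. Our results hold under both readings. The upper bounds use only $\delta^k\ge\epsilon_k$. In each iteration of the examples, either $\lambda_n$ is positive and strictly largest in modulus, or the test fails even with moduli.

An example extends to any higher dimension. One adds to $f$ the squares of new variables, which are listed first and started at zero.

The following estimate is of a kind familiar for coordinate descent; compare Beck and Tetruashvili (2013).

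*Theorem 1:* Let $f$ be convex with an $L$-Lipschitz gradient. Consider consecutive line searches starting at $x$, of which at most $N$ move the point. Suppose their directions include $n$ unit vectors whose determinant has modulus at least $\delta$. Then the total decrease $D$ in $f$ satisfies
$$D\ge\delta^2\|\nabla f(x)\|^2/(6nNL).$$

PROOF: For any $x',x''$,
$$f(x')\ge f(x'')+\nabla f(x'')\cdot(x'-x'')+\|\nabla f(x')-\nabla f(x'')\|^2/(2L).$$
The middle term vanishes when a search leads from $x'$ to $x''$. By Cauchy's inequality, the gradient at the end of every search is therefore within $\sqrt{2NLD}$ of $\nabla f(x)$. It is also orthogonal to the direction just searched. If $\Xi$ is the matrix of the $n$ unit vectors, it follows that $\|\Xi^T\nabla f(x)\|^2\le2nNLD$.

The squared singular values of $\Xi$ have sum $n$, so any $n-1$ of them have product at most $(n/(n-1))^{n-1}<3$. Hence the least is at least $\delta^2/3$. Q.E.D.

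Strong convexity gives $\|\nabla f\|^2\ge2\mu(f-f(p^*))$, whence the following.

*Corollary 1.1:* If $f\in F_\kappa$ and $\epsilon_k=\epsilon$, then $\Delta_{k+1}\le\big(1-\epsilon^2/(3n^2\kappa)\big)\Delta_k$.

## 3. Slow convergence on a quadratic

*Theorem 2:* There is an absolute constant $C$ with the following property. For each $n\ge7$ and $\kappa\ge C$ there is a quadratic $f\in F_\kappa$ such that, for every constant threshold $\epsilon\in(0,1]$, some starting point gives
$$\Delta_k\ge\tfrac12(1-C\epsilon^2/\kappa)^k\Delta_1\quad\text{for all }k.$$

The run has two phases. In the first the last direction is always replaced, and the determinant falls to about $\epsilon$. This phase amounts to a conjugate gradient recursion with a singular preconditioner and a wrong first direction. The effect of a wrong first direction on ordinary conjugate gradients was studied by Crowder and Wolfe (1972) and Powell (1976). Meanwhile a small component of the starting point grows, and in the second phase it causes every new direction to be rejected. There we use the transformation of Akaike (1959).

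PROOF: Take $n=7$. Fix $\Lambda=10^6$, $\tau=1-1/\Lambda$ and $\gamma=1/100$. The form $Q(a,b)=\Lambda(a^2-2\tau ab+\tau b^2)$ is positive definite. Let
$$f(X)=Q(X_1,X_2)+Q(X_3+\gamma X_7,\,X_4+\gamma X_7)+h^2\big(\tfrac12X_5^2+\tfrac12X_6^2+X_7^2\big).\tag{1}$$
Throughout, $h>0$ is below a sufficiently small absolute constant. Constants implied by $O(\cdot)$ are independent of $h$, $\epsilon$ and $k$. The condition number of $f$ is $O(h^{-2})$.

*(a) One iteration.* Let $V$ be the subspace of points $(u,u,v-\gamma t,v-\gamma t,w,w,t)$. Denote such a point by $x=(y,w,t)$, where $y=(u,v)$, and let $|y|$ be length in the plane. Define
$$\langle x,\tilde x\rangle=y\cdot\tilde y+h^2(w\tilde w+t\tilde t),\qquad Bx=(y,\Lambda w,0).$$
On $V$ we have $f(x)=\langle x,x\rangle$. Minimizing $Q$ in its two arguments in turn takes $(u,u)$ to $(\tau u,\tau u)$. So the searches along $c_1,\ldots,c_6$ take $x$ to $x-Bx/\Lambda$.

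Suppose the seventh direction is a positive multiple of $\xi=(e,\nu,\sigma)$, where $|e|=1$ and $\sigma>0$. Suppose also that the iteration starts at $x\in V$ with $\langle x,\xi\rangle=0$. Put
$$\beta=\frac{\langle Bx,\xi\rangle}{\langle\xi,\xi\rangle},\qquad d=\beta\xi-Bx,\qquad\rho=\langle Bx,x\rangle.$$
The seventh step is $\beta\xi/\Lambda$, and the total displacement is $d/\Lambda$. The iteration ends at
$$x'=x+\rho\,d/\langle d,d\rangle,$$
which satisfies $\langle x',\xi\rangle=\langle x',d\rangle=0$. The decrease in $f$ is $\rho^2/\langle d,d\rangle$. The quantities in step (iii) are
$$\Lambda(|\lambda_1|,\ldots,|\lambda_6|)=(|u|,|u|,|v|,|v|,\Lambda|w|,\Lambda|w|),\quad\Lambda\lambda_7=\beta\|\xi\|,\quad\Lambda\alpha=\|d\|.\tag{2}$$
Since $\|\xi\|^2=2|e-(0,\gamma\sigma)|^2+2\nu^2+\sigma^2$, we also have
$$\delta=\sigma/\|\xi\|,\qquad0.99\le\|\xi\|\big/\sqrt{2+2\nu^2+\sigma^2}\le1.01.\tag{3}$$

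*(b) The recursion in which $\xi$ is always replaced.* Write $y=a(b+re)$ and $w=aq$, where $b,e$ are orthonormal and $a>0$. Start with
$$a_1=1,\quad b_1=(1,0),\quad e_1=(0,1),\quad r_1=0.9,\quad\nu_1=0,\quad\sigma_1=100,\quad t_1=-0.009/h^2,$$
leaving $q_1\ge0$ to be chosen. Then $\xi=100c_7$ and $\langle x,\xi\rangle=0$. Also $\Delta_1\ge(0.009/h)^2$.

In general
$$\frac\beta a=\frac{r+h^2\Lambda q\nu}{1+h^2\nu^2+h^2\sigma^2},\qquad\frac\rho{a^2}=1+r^2+h^2\Lambda q^2,$$
$$\langle d,d\rangle=a^2(1+r^2+h^2\Lambda^2q^2)-\beta^2(1+h^2\nu^2+h^2\sigma^2).$$
The next direction is $\xi'=d/|\beta e-y|$. Put $z=h^2(\sigma^2,q^2,q\nu,\nu^2)$. For $0.8\le r\le1$ and small $z$, the numbers $a'/a$, $r'$, $\sigma'/\sigma$ and the angle from $-b$ to $e'$ are smooth functions of $(r,z)$. Also $(q',\nu')$ is obtained from $(q,\nu)$ by a matrix which is smooth in $(r,z)$. At $z=0$ these functions give $\beta=ar$ and
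$$\begin{gathered}a'=ra,\quad r'=r,\quad\sigma'=r\sigma,\quad(b',e')=(e,-b),\\ \nu'=r\nu-\Lambda q,\qquad q'=\big(q+(1+r^2)\nu'\big)/r.\end{gathered}\tag{4}$$
Hence, for small $z$,
$$|\nu|\le|q|\quad\text{implies}\quad|q'|\ge|\nu'|\ge\tfrac12\Lambda|q|.\tag{5}$$

Now argue by induction for as long as $|q_k|\le1$. The $\sigma_k$ decrease geometrically and the $|q_k|$ increase geometrically or vanish, so $\sum|z_k|=O(h^2)$. Summing the errors in (4) gives
$$r_k=0.9+O(h^2),\qquad\sigma_{k+1}/\sigma_k=0.9+O(h^2),\qquad a_k=O(\sigma_k),\tag{6}$$
and shows that $b_k,e_k$ stay within $O(h^2)$ of the axes of the plane. These bounds sustain the induction.

Let bars denote the run with $q_1=0$. When $q=\nu=0$, the map $(\log r,\log\sigma)\mapsto(\log r',\log\sigma')$ has derivative within $O(h^2)$ of that of $(A,A')\mapsto(A,A+A')$. Its Lipschitz constant in the sum norm is thus at most 3. The presence of $q$ and $\nu$ changes its value by $O(h^2q^2)$. Since $q_{k+1}^2\ge4q_k^2$, another induction gives
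$$|\log(r_k/\bar r_k)|+|\log(\sigma_k/\bar\sigma_k)|=O(h^2q_k^2).\tag{7}$$

*(c) The first phase.* Put $\omega(\sigma)=\sigma/\sqrt{2+\sigma^2}$, and let $K$ be the first index with $\omega(\bar\sigma_K)\le1.3\epsilon$. Increase $q_1$ from zero. By continuity and (5), $|q_K|$ reaches $\Lambda^{-1/2}$ before any $|q_k|$ with $k\le K$ reaches 1. Fix $q_1$ so that
$$|q_K|=\Lambda^{-1/2}.$$
By (3), (5) and (7), $\sigma_k/\|\xi_k\|$ is within two per cent of $\omega(\bar\sigma_k)$ for $k\le K$, where $\xi_k$ is the $k$th value of $\xi$. By (6), $\omega(\bar\sigma_k)\ge0.89\,\omega(\bar\sigma_{k-1})$. Therefore
$$\sigma_k/\|\xi_k\|>\epsilon\quad(2\le k\le K),\qquad\sigma_K/\|\xi_K\|\le1.33\epsilon.\tag{8}$$

For $k<K$, (5) gives $\Lambda|q_k|\le2\Lambda^{-1/2}$. The first six numbers in (2) are then at most $1.01a_k$, while $\beta\|\xi\|\ge1.2a_k$. So $s=7$, and by (8) the test is passed. The procedure therefore follows recursion (b) until the start of iteration $K$. By (6) and (8), at that moment
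$$\delta^K\le1.33\epsilon,\qquad\rho_K=O(\epsilon^2),\qquad\Delta_K=\Delta_1-O(1)=(1-O(h^2))\Delta_1.\tag{9}$$

*(d) The second phase.* Consider the run from iteration $K$ with $\xi=\xi_K$ held fixed. We show that the test always fails, so that this is the true run.

Let $H=\{x\in V:\langle x,\xi\rangle=0\}$. For $x\in H$ let $Mx$ be the projection of $Bx$ on $H$, orthogonal with respect to $\langle\cdot,\cdot\rangle$. Then $M$ is self-adjoint and positive definite, and $d=-Mx$. Its eigenvalues interlace those of $B$, so
$$0<\mu_0\le\mu_1=1\le\mu_2\le\Lambda.$$
The Rayleigh quotients of $p_0^K$ and of $(-h^2\nu e,1,0)$ give
$$\mu_0=O(h^2\epsilon^2),\qquad\mu_2\ge\Lambda/2.\tag{10}$$

Let $x_0,x_1,x_2$ be the components of $x$ along orthonormal eigenvectors. Define
$$\pi_i=\mu_ix_i^2/\rho,\qquad m=\sum\pi_i\mu_i,\qquad S=\sum\pi_i(\mu_i-m)^2.$$
Then $\sum\pi_i=1$ and $m=\langle d,d\rangle/\rho$. One iteration gives
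$$x_i'=(1-\mu_i/m)x_i,\qquad\rho'=\rho S/m^2,\qquad\pi_i'=\pi_i(\mu_i-m)^2/S.\tag{11}$$
Cauchy's inequality applied to $S=\sum\pi_i(\mu_i-m)(\mu_i-m')$ gives $S^2\le SS'$. This is Akaike's observation that $S$ does not decrease. At iteration $K$, (4) gives $S=m^2\rho'/\rho=r^2/(1+r^2)^2+O(h^2)$. Thus at all later iterations
$$\tfrac15\le S\le m(\mu_2-m).\tag{12}$$

We next express $\pi_2$ in terms of $y$ and $w$. The unit eigenvector $\phi=(\phi_y,\phi_w,\phi_t)$ for $\mu_2$ satisfies $B\phi=\mu_2\phi+\theta\xi$ for some $\theta$. Hence $\phi_y=-\theta e/(\mu_2-1)$ and $\phi_t=-\theta\sigma/\mu_2$. The condition $\langle\phi,\xi\rangle=0$ becomes
$$\theta\Big(\frac1{\mu_2-1}+\frac{h^2\sigma^2}{\mu_2}\Big)=h^2\nu\phi_w.$$
So $|\phi_y|\le h^2|\phi_w|$ and $\phi_w\ne0$. Since $\mu_2x_2=\langle Bx,\phi\rangle$, there is a fixed vector $l$ with $|l|\le1$ such that
$$\pi_2=\frac{h^4\phi_w^2}{\mu_2}\cdot\frac{(\Lambda w+l\cdot y)^2}\rho.\tag{13}$$
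As $h^2\phi_w^2\le1$, the value of $\pi_2$ at iteration $K$ is $O(h^2)$.

The weight $\pi_2$ never falls below that value. If $m\le\mu_2/2$, then (11) and (12) give $\pi_2'\ge\pi_2$. If $m>\mu_2/2$, then $m\le1+\pi_2\mu_2$ gives $\pi_2\ge\frac14$. In that case $\mu_2-m\ge S/\Lambda$ gives $\pi_2'\ge1/(20\Lambda^2)$, which exceeds the value at iteration $K$ because $h$ is small.

At iteration $K$ we have $\Lambda|w|=1000a$ and $|y|\le\sqrt\rho\le1.4a$. By (13), therefore, $|\Lambda w+l\cdot y|\ge700\sqrt\rho$ from then on. Since always $\sqrt\rho\ge|y|$, it follows that
$$\Lambda|w|\ge500|y|,\qquad w\ne0.$$
Consequently $|\beta|\le|y|+h^2\Lambda|w|\le0.003\Lambda|w|$. As $\|\xi\|\le102$, equation (2) shows that the longest step has length $|w|$. Moreover
$$\Lambda\alpha\ge\sqrt2\,|\beta\nu-\Lambda w|\ge1.4\Lambda|w|.$$
The tested quantity is at most $1.33\epsilon/1.4<\epsilon$, and the direction is rejected.

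*(e) The rate.* By (12), $m\ge1/(5\Lambda)$. By (10) and (11), each iteration of the second phase multiplies $x_0$ by $1-O(h^2\epsilon^2)$. At iteration $K$ we have $x_0^2\ge\Delta_K-\rho_K$, and always $f\ge x_0^2$. With (9) this gives
$$\Delta_k\ge(1-O(h^2))\,(1-O(h^2\epsilon^2))^k\Delta_1\quad\text{for all }k.$$
It remains to take $h^2$ equal to a suitable absolute multiple of $1/\kappa$. Q.E.D.

*Corollary 2.1:* If the test is removed, so that $\xi_s$ is always replaced, the procedure can converge to a non-optimal point of (1) although its directions are linearly independent at every iteration.

PROOF: Take $q_1=0$. The first phase lasts for ever, with $\sigma_k>0$. By (6) the steps are summable, and $\Delta_k\ge(1-O(h^2))\Delta_1$. Q.E.D.

Theorem 2 bears on the choice of $\epsilon$. For $X_1^2+\kappa X_2^2$ the directions $(\sqrt\kappa,\pm1)$ are conjugate, and after normalization their determinant has modulus $2\sqrt\kappa/(1+\kappa)$. Taking direct sums, we see that a threshold which admits every conjugate set at a given $\kappa>1$ must be exponentially small in $n$. For large fixed $\kappa$, such a threshold allows exponentially many iterations per digit.

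## 4. Thresholds which tend to zero

In this section $1>\epsilon_1\ge\epsilon_2\ge\cdots>0$. Call the thresholds *safe* for a class of functions if $p_0^k\to p^*$ from every starting point, for every member of the class which has a minimum.

*Theorem 3:* Let $n\ge4$. The thresholds are safe for strictly convex functions with a Lipschitz gradient if and only if $\sum\epsilon_k^2=\infty$. If the sum is finite, the procedure can converge to a non-optimal point of an infinitely differentiable strongly convex function with bounded Hessian.

PROOF: Theorem 1 gives $\sum\epsilon_k^2\|\nabla f(p_0^k)\|^2<\infty$. If $\sum\epsilon_k^2=\infty$, a subsequence of the gradients tends to zero. A strictly convex function with a minimum has bounded level sets, so $\Delta_k\to0$ and $p_0^k\to p^*$.

Now let $\sum\epsilon_k^2<\infty$ and $n=4$. Define orthonormal vectors $b_1,e_1$ in $E^3$ by
$$b_1+e_1=\tfrac{\sqrt2}3(2,2,1),\qquad b_1-e_1=\tfrac{\sqrt2}3(2,-1,-2).$$
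Use the variables $t=X_4$ and $y=(X_1,X_2,X_3)+te_1/100$, and put
$$G(y,t)=\tfrac12|y|^2-\int_0^tR,\qquad R=1-\theta.$$
The smooth function $\theta\ge0$ will vanish for $t\le0$ and have total variation at most $1/100$. We first construct a run in which each search ends at a stationary point of $G$ on its line. Afterwards $G$ is converted into a convex function.

*(a) One iteration.* Let the directions be $c_1,c_2,c_3$ and a positive multiple of $\xi=(e,\sigma)$, where $0<\sigma\le100$. Suppose the iteration starts with
$$y=\sigma\big(b+R(t)e\big),\tag{14}$$
where $b,e$ are orthonormal. Initially take $b=b_1$, $e=e_1$, $\sigma=100$ and $t=0$, so that $\xi=100c_4$. We have $0.999\le\|\xi\|\le101$, and so $\delta\ge\sigma/101$.

The coordinate searches lead to $(0,t)$. The fourth step is $\sigma R(\tilde t)\xi$, where $\tilde t$ solves $\tilde t=t+\sigma^2R(\tilde t)$. Put $\eta=R(\tilde t)-R(t)$ and
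$$e'=\frac{\eta e-b}{\sqrt{1+\eta^2}},\qquad b'=\frac{e+\eta b}{\sqrt{1+\eta^2}},\qquad\sigma'=\frac{\sigma R(\tilde t)}{\sqrt{1+\eta^2}}.$$
The total displacement is a positive multiple of $(e',\sigma')$. Along its line $y\cdot b'=\sigma'$, and $G$ is stationary where $y\cdot e'=\sigma'R(t')$. Thus (14) holds again with primes, where $t'$ solves $t'=\tilde t+\sigma'^2(R(t')-\eta)$. Both equations have solutions because $R$ is continuous and bounded. We obtain $t<\tilde t<t'$ and
$$\tfrac12\sigma^2\le t'-t\le3\sigma^2,\qquad\theta(\tilde t)\le\log(\sigma/\sigma')\le2\max\{\theta(t),\theta(\tilde t)\}.\tag{15}$$
Successive values of $\tilde t$ also differ by at most $3\sigma^2$.

If $\theta=0$ on $[t,t']$, then $\sigma'=\sigma$ and $y'=\sigma(e-b)$. In that case a rejection is harmless, since (14) holds with the old $\xi$ and with $-b$ for $b$. We shall arrange that rejections occur only in this case.

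The sum of all the $|\eta|$ is at most $1/100$. Hence $y/\sigma$ is always within $0.025$ of one of $\pm b_1\pm e_1$, and each coordinate step is shorter than $0.97\sigma$. On the other hand $\lambda_4>0.98\sigma$. So $s=4$ throughout.

*(b) Choice of $\theta$.* Fix a smooth function $\zeta$ which vanishes outside $[0,1]$, rises monotonically to 1, equals 1 on $[\frac13,\frac23]$, and then falls monotonically. Put $L_j=L_0/j^2$, with $L_0$ large. We define $\theta$ in stages $j=1,2,\ldots$.

Let $s_j$ be the value of $\sigma$ at the start of stage $j$, and let $N_j$ be the number of indices with $\epsilon_k>s_j/202$. First keep $\theta=0$ for $N_j$ iterations, arriving at $t=T_j$. Then set
$$\theta(t)=A_j\,\zeta\big((t-T_j)/L_j\big),\qquad A_j=s_j^2/(30L_j).$$
The next stage begins with the first iteration which starts at $t\ge T_j+L_j$.

Assume $L_j\ge100s_j^2$. While $\sigma\ge s_j/2$, each iteration advances $t$ by at least $s_j^2/8$. At most $9L_j/s_j^2$ such iterations start in $[T_j,T_j+L_j)$. By (15) they reduce $\log\sigma$ by at most $0.6<\log2$ in all. Therefore $\sigma\ge s_j/2$ throughout the stage. After the first $N_j$ iterations every test is passed, since the tested determinant is at least $s_j/202\ge\epsilon_k$.

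At least $L_j/(10s_j^2)$ values of $\tilde t$ lie in the middle third of the interval. So (15) also gives
$$s_{j+1}\le s_j\exp(-1/300).\tag{16}$$
By induction using (16), a sufficiently large $L_0$ ensures at every stage that $L_j\ge100s_j^2$, that the variation of $\theta$ is at most $1/100$, and that $|\theta'|\le10^{-5}$.

Again by (16),
$$\sum_js_j^2N_j=\sum_k\ \sum_{j:\,s_j<202\epsilon_k}s_j^2\le\text{const}\cdot\sum_k\epsilon_k^2<\infty.$$
Stage $j$ advances $t$ by at most $3s_j^2(N_j+1)+L_j$. The points therefore converge to some $(0,T)$ with $T$ finite. Put $\theta=0$ for $t\ge T$. Since $A_jL_j^{-i}\to0$ for every $i$, the function $\theta$ is infinitely differentiable. At the limit point $\partial G/\partial t=-1$.

*(c) Convexity.* The second derivative of $\exp G$ in the direction $(\dot y,\dot t)$ is
$$\big(|\dot y|^2+\theta'(t)\dot t^2+(y\cdot\dot y-R\dot t)^2\big)\exp G.$$
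This is positive definite for $|y|\le300$, because there $\dot t^2\le92000\big(|\dot y|^2+(y\cdot\dot y-R\dot t)^2\big)$.

Put $W=|y|^2/150^2+t^2/T^2$. The run lies in $\{W\le2\}$. Let $\chi$ be smooth with compact support and equal to 1 on $\{W\le4\}$. Let $\Omega$ be smooth and convex, with $\Omega=0$ on $(-\infty,2]$ and $\Omega'=1$ on $[3,\infty)$. For a large constant $A$, the function
$$f=\chi\exp G+A\,\Omega(W)$$
is strongly convex with bounded Hessian. The first term gives this on $\{W\le3\}$, and the second dominates elsewhere.

On $\{W\le2\}$, $\nabla f$ is a positive multiple of $\nabla G$. The points constructed are therefore the unique minima of $f$ on their lines, and their limit is not optimal. Q.E.D.

Under Zangwill's own hypotheses no relaxation is possible.

*Theorem 4:* Let $n\ge11$. The thresholds are safe for strictly convex continuously differentiable functions if and only if $\inf\epsilon_k>0$.

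PROOF: Sufficiency is the argument of Zangwill's Theorem 6. Along a subsequence all the points and directions of an iteration converge. The limit points have equal function values, and so coincide by strict convexity. The gradient there is orthogonal to $n$ independent directions, and hence vanishes.

Now let $\epsilon_k\to0$ and $n=11$. Put $m_k=5\epsilon_k/\sqrt{1-\epsilon_k^2}$ and
$$\sigma_1=m_1+101,\qquad\sigma_{k+1}=\max\{0.99\sigma_k,\ m_k+1/k\}.$$
Then $\sigma_k\to0$, and $r_k=\sigma_{k+1}/\sigma_k$ lies in $[0.99,1)$. Define $a_0=1$ and
$$a_k=\frac{r_k}{2+r_k}\,a_{k-1}\quad(k\text{ odd}),\qquad a_k=(2r_k-1)a_{k-1}\quad(k\text{ even}).\tag{17}$$
The $a_k$ decrease strictly and have a finite sum. By linear interpolation there is a continuous, odd, strictly increasing function $\psi'$ with $\psi'(a_k)=\sigma_k$ for $k\ge1$. Let $\psi$ be its integral from zero. For $i=1,\ldots,5$ put
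$$t=X_{11},\qquad u_i=X_{2i-1},\qquad v_i=X_{2i}-X_{2i-1}+t/\sigma_1,$$
and let
$$G=\tfrac15\sum_i\big(\psi(u_i)+\psi(v_i)\big)-t.$$

Write $(u,v,t)$ for a point or direction whose five pairs all equal $(u,v)$. Its squared length is $5u^2+5(u+v-t/\sigma_1)^2+t^2$. The search along $c_{2i-1}$ keeps $u_i+v_i$ fixed and makes $u_i=v_i$. The search along $c_{2i}$ then makes $v_i=0$. So the first ten searches take $(u,v,t)$ to $(\frac12(u+v),0,t)$, with steps of lengths $\frac12|u-v|$ and $\frac12|u+v|$.

Start at $(a_0,a_1,0)$, and note that $\sigma_1c_{11}=(0,1,\sigma_1)$.

Let $k$ be odd, with $(u,v)=(a_{k-1},a_k)$ and last direction along $\xi=(0,1,\sigma_k)$. The eleventh step is $a_k\xi$. Its length is at least $2.2a_k$, while the other steps are at most $(1+1/r_k)a_k<2.1a_k$. The total displacement is
$$\big(-\tfrac12(a_{k-1}-a_k),\ 0,\ a_k\sigma_k\big).$$
By (17) this is a positive multiple of $(-1,0,\sigma_{k+1})$. The iteration ends with $(u,v)=(-a_{k+1},a_k)$.

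Let $k$ be even, with $(u,v)=(-a_k,a_{k-1})$ and $\xi=(-1,0,\sigma_k)$. The eleventh step is $\frac12(a_{k-1}+a_k)\xi$. It is the longest, since $\|\xi\|\ge\sqrt5$. The total displacement is
$$\big(0,\ -a_{k-1},\ \tfrac12(a_{k-1}+a_k)\sigma_k\big),$$
a positive multiple of $(0,-1,\sigma_{k+1})$. The iteration ends with $(u,v)=(-a_k,-a_{k+1})$. This is the odd case with the signs of $u$ and $v$ reversed, and the same calculations and bounds apply.

In every case $\|\xi\|^2\le25+\sigma_k^2$. The determinant tested at iteration $k$ is thus at least $\sigma_{k+1}/\sqrt{25+\sigma_{k+1}^2}\ge\epsilon_k$, and every replacement is made. Since $\sum a_k<\infty$, the points converge to some $(0,0,T)$, where $\partial G/\partial t=-1$.

Finally let $f=\exp G+\max\{0,\|X\|^2-A\}^2$, with $A$ so large that the second term vanishes on the run. The function $\exp G$ is strictly convex, because $G$ is strictly convex on every line except those on which only $t$ varies, and on these it is linear and not constant. Thus $f$ is strictly convex, continuously differentiable and has a minimum. It produces the same run, whose limit is not optimal. Q.E.D.

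## 5. The rate of the new procedure

Zangwill's new procedure is given a point and unit directions $\xi_1,\ldots,\xi_n$, and begins with one search along $\xi_n$. Each iteration then has two steps.

(i) Search along coordinate directions, continuing their cyclic order, until one search moves the point. Stop if $n$ in succession do not.

(ii) Search along $\xi_1,\ldots,\xi_n$, and then along the displacement since the start of the iteration. Discard $\xi_1$ and append the direction of this displacement to the list.

The procedure terminates on positive definite quadratics. The next theorem shows that on $F_\kappa$ its dependence on $\kappa$ is nevertheless that of steepest descent.

We use the following interpolation theorem, proved for finite sets by Taylor, Hendrickx and Glineur (2017) and for arbitrary sets by Azagra, Le Gruyer and Mudarra (2018). Suppose points $P_i$, values $f_i$ and vectors $g_i$ satisfy
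$$D_{ij}:=f_i-f_j-g_j\cdot(P_i-P_j)\ge\|g_i-g_j\|^2/(2L)\quad\text{for all }i,j.\tag{18}$$
Then some convex function with an $L$-Lipschitz gradient has value $f_i$ and gradient $g_i$ at each $P_i$.

*Theorem 5:* Let $n\ge2$. For every $f\in F_\kappa$ the new procedure satisfies
$$\Delta_{k+n}\le\Big(1-\frac1{3n^2(n+2)\kappa}\Big)\Delta_k.$$
Conversely there is a constant $C_n$ such that, for each $\kappa\ge C_n$, some $f\in F_\kappa$, starting point and linearly independent initial directions give
$$\Delta_k\ge\tfrac12(1-C_n/\kappa)^k\Delta_1\quad\text{for all }k.$$

PROOF: Any $n$ consecutive iterations search along all the coordinates and move the point at most $n(n+2)$ times. Theorem 1 with $\delta=1$ gives the upper bound.

For the lower bound, implied constants may depend on $n$. We construct a function of $y=(X_1-X_2)/\sqrt2$ and $z=(X_1+X_2)/\sqrt2$, and add the squares of the other variables, which start and remain at zero. In the $(y,z)$ plane, $c_1$ and $c_2$ lie along $(1,1)$ and $(-1,1)$. Take as initial directions $c_3,\ldots,c_n$, followed by unit vectors along $(-1,2)$ and $(1,2)$.

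*(a) The path.* Put $j_k=\min\{k+1,n\}$. Let $Y_k=4j_k+1$ if $j_k$ is even, and $Y_k=4j_k-\frac13$ if $j_k$ is odd. For large $Z$ put $s_k=(1-4Y_n/Z)^{k-1}$.

For odd $k$, iteration $k$ starts at $y=s_kY_k$ and moves along $(1,1)$ to $y=s_k$. It next visits $j_k$ points with $y$ alternating between $3s_k$ and $-3s_k$, the last being $3s_k$. It ends at $y=-s_{k+1}Y_{k+1}$. Each move after the first is a positive multiple of $(1,2)$ or $(-1,2)$. For even $k$ reverse the sign of $y$.

For odd $k$, the first $j_k+1$ moves change $y$ by $-s_k(Y_k-3)$. They change $z$ by $s_k(1-Y_k+a+12(j_k-1))$, where $a=8$ for even $j_k$ and $a=4$ for odd $j_k$. This equals $2s_k(Y_k-3)$. So the last move is along the displacement, as step (ii) requires, and the list of directions evolves as assumed.

Iteration $k$ raises $z$ by $2(s_kY_k+s_{k+1}Y_{k+1})$. Place the path so that it converges to the origin. Summation then gives $z=-s_k(Z+O(1))$ throughout iteration $k$.

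*(b) Values and gradients.* Let $N(y,z)$ be the greatest of the four linear forms
$$\pm y-z,\qquad(1-2/Z)(\pm2y-z).$$
In iteration $k$ the last two equal $\pm2y-z-2s_k+O(s_k/Z)$. Number the points of the path $P_0,P_1,\ldots$ and put $N_i=N(P_i)$, so that $N_i=s_k(Z+O(1))$.

At each $P_i$ one form, with gradient $l_i$, exceeds the others by at least $s_k(1-O(1/Z))\ge N_i/(2Z)$. It belongs to the first pair when $|y|=s_k$, and to the second pair otherwise. Hence $l_i$ is orthogonal to the move arriving at $P_i$, and $l_0$ is orthogonal to $(1,2)$.

Up to $O(s_k/Z)$, the first move of an iteration reduces $N$ by $(Y_k-2)s_k$, the second by $s_k$ or $5s_k$, and each later move by $12s_k$. Every move has length $O(s_k)$. Therefore
$$\|P_i-P_j\|=O(|N_i-N_j|).\tag{19}$$

Prescribe $f_i=\frac12N_i^2$ and $g_i=N_il_i$. Then
$$D_{ij}=\tfrac12(N_i-N_j)^2+N_j(N_i-l_j\cdot P_i).$$
The second term is zero if $l_i=l_j$, and is at least $N_iN_j/(2Z)$ otherwise. Also
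$$\|g_i-g_j\|\le\sqrt5\,|N_i-N_j|+\min\{N_i,N_j\}\,\|l_i-l_j\|.$$
It follows that $\|g_i-g_j\|^2=O(ZD_{ij})$. By (19), $D_{ij}\ge\mu\|P_i-P_j\|^2$ for some $\mu>0$ depending only on $n$.

Subtract the values and gradients of $\frac12\mu\|P\|^2$ from the data. Each $D_{ij}$ keeps at least half its size, so (18) holds with $L=O(Z)$. Interpolate, and add $\frac12\mu\|P\|^2$ back.

The resulting $f$ is strongly convex with condition number $O(Z)$. By continuity $f(0)=0$ and $\nabla f(0)=0$. Every move of the path is an exact search for $f$, and searches along $c_3,\ldots,c_n$ do not move the point. So the procedure follows the path, and
$$\Delta_k=(1+O(1/Z))\,s_k^2\,\Delta_1.$$
Take $Z$ to be a suitable multiple of $\kappa$. Q.E.D.
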